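# On the Learnability of Policy Classes under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for differentially private policy optimization (PO) rely on coverage, realizability, or structured dynamics. We remove these assumptions and determine which classes of deterministic policies can be optimized privately, in every episodic Markov decision process (MDP), with polynomially many users. Suppose a class is learnable without privacy when states carry one bit that its policies ignore. We show that it is then learnable under approximate joint differential privacy, with no further condition. If the class also admits a private *classification* algorithm, a near-optimal policy can be published, under pure or approximate privacy respectively. For learnability that tolerates irrelevant state labels, these conditions are necessary and sufficient. In particular, the private Occam's razor of supervised learning extends to reinforcement learning, with no dependence on the number of states. The transfer fails for restricted families of MDPs: we give a family that needs one episode without privacy and exponentially many with it.

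## 1 Introduction

When a treatment plan or a dialogue agent is trained by reinforcement learning (RL), each episode belongs to a person. He and Zhou [1] formulated differential privacy (DP) for this setting by requiring that the final policy depend little on any one user. They gave a one-pass framework that reduces private PO to private regression, and analyzed it for contextual bandits under coverage and approximation conditions.

In supervised learning, much more is known. Every finite class can be learned privately from a number of examples logarithmic in its size [7], and private learnability of infinite classes is characterized by combinatorial dimensions [20–22]. These results use one fixed sample to evaluate all hypotheses. In RL the useful sample must be found by exploration, and exploration carries information from one user to the next.

**Contribution.** We ask: *which policy classes remain learnable when their users must be protected?* We answer this for deterministic classes, finite or infinite, in arbitrary MDPs (Theorem 3 and Corollary 1).

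| What must be private | Polynomial learnability is equivalent to |
|---|---|
| Other users' actions, approximate DP | Non-private learnability |
| Final policy, approximate DP | Non-private learnability and approximately private classification |
| Final policy, pure DP | Non-private learnability and purely private classification |

Learnability here allows states to carry labels that the policies ignore. Our upper bounds use only one such bit.

Theorem 1 shows that a non-private learner cannot be privatized one environment at a time. Our algorithm therefore never runs that learner. We use its existence to rule out a combinatorial pattern, which we call disjoint fans. When this pattern is absent, polynomially many rounds of optimism and private imitation suffice.

**Related work.** Private RL has been studied for tabular and linear MDPs [4, 5, 26], for Bellman-complete value classes with coverability [2], and for realizable contextual bandits [3]. Chen and Rakhlin [6] relate private decision making to fractional covering and representation dimension. Without privacy, Jia et al. [8] introduced spanning capacity and the sunflower condition. Li et al. [9] determined the worst-case rate at a given spanning capacity and found learnable classes with no small sunflower. We know of no earlier result that transfers polynomial learnability of general policy classes to the private setting. Appendix A credits the techniques we build on.

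## 2 Preliminaries

**Episodic MDPs.** The state space $\mathcal S$ is a disjoint union of nonempty countable layers $\mathcal S_1,\dots,\mathcal S_H$. The action set $\mathcal A$ has finite size $A\ge2$. An MDP $M$ specifies the law of the initial state and, for each state–action pair, the joint law of a reward in $[0,1]$ and a successor in the next layer. The value of a policy is $J_M(\pi)=\mathbb E^\pi\sum_h r_h$. A function $g:\mathcal S\to\mathcal A$ *agrees* with some steps of a trajectory if $g(s_h)=a_h$ at each of them.

**Users.** A user is a *table* that fixes an initial state and one reward and successor for each pair. Under $M$, all entries of all users are drawn independently. Each user is served once, and the learner sees only the resulting trajectory.

**Sample complexity.** Fix a nonempty class $\Pi\subseteq\mathcal A^{\mathcal S}$ and let $J^*=\sup_{\pi\in\Pi}J_M(\pi)$. Let $N(\Pi,\alpha)$ be the least number of users with which some algorithm achieves $J^*-\mathbb EJ_M(\hat\pi)\le\alpha$ in every MDP. The output $\hat\pi$ may be randomized and history dependent.

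**Irrelevant labels.** The class $\Pi^{(w)}$ consists of the policies $(s,b)\mapsto\pi(s)$, $\pi\in\Pi$, on $\mathcal S\times\{0,\dots,w-1\}$. The dynamics may use $b$. Passing to $\Pi^{(2)}$ doubles the states of a tabular problem, or adds one unused binary feature. Clearly $N(\Pi,\alpha)\le N(\Pi^{(2)},\alpha)$.

**Complexity measures.** The *spanning capacity* $C$ is the largest number of distinct pairs that $\Pi$ visits in one layer of one table [8]. We write $d$ for the Natarajan dimension of $\Pi$. We use two standard facts [24].

- **(F1)** $\Pi$ has at most $(nA^2)^d$ restrictions to any $n$ states.
- **(F2)** Suppose a class of $[0,1]$-valued functions has at most $V\ge2$ restrictions to any $n$ points. On $n$ i.i.d. points, the expected largest gap between empirical and true means is $O(\sqrt{\log V/n})$.

## 3 Differential Privacy in Multi-step Policy Optimization

A randomized map is $(\epsilon,\delta)$-DP if replacing one input record changes the probability $p$ of any event to at most $e^\epsilon p+\delta$. In PO the records are users, and privacy must hold for all tables.

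**Definition 1 (DP in PO [1]).** An algorithm is DP if its final policy is a DP function of the users. We write $N^{\rm DP}_{\epsilon,\delta}(\Pi,\alpha)$ for the sample complexity under this constraint.

**Definition 2 (Joint DP [4]).** An algorithm is jointly DP (JDP) if, for each user, the actions given to all other users are DP with respect to that user. Let $N^{\rm JDP}_{\epsilon,\delta}(\Pi,\alpha)$ be the least $N\ge1$ for which some such algorithm has expected average return at least $J^*-\alpha$ over $N$ users, in every MDP. No policy needs to be published.

**Definition 3 (Private classification).** Let $m_\delta(\Pi,\zeta)$ be the least $m\ge1$ for which some $(1,\delta)$-DP algorithm has the following property. Given $m$ i.i.d. examples $(s,\pi(s))$, for any distribution on $\mathcal S$ and any $\pi\in\Pi$, it returns $g:\mathcal S\to\mathcal A$ with expected error at most $\zeta$.

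One might hope to privatize any RL algorithm at a cost polynomial in $\log|\Pi|$, on whichever environments it solves. This is impossible.

**Theorem 1 (Restricted families).** For every $q\ge2$ there are a class of $4^q$ policies and a family of MDPs, with $A=2$ and $H=2q+2$, for which the following hold. One episode suffices to find an optimal policy in each MDP of the family. Any $(1,\delta)$-DP algorithm with expected suboptimality at most $1/2$ on the family needs more than $\min\{2^q,1/\delta\}/20$ users.

**Remark 1.** In this family, each user sees one of many valid passwords after the chance to use it has passed. Publishing that password would expose the user. Our positive results must therefore use the fact that the class is learnable in *every* MDP.

## 4 A Meta Algorithm Based on Private Classification

Our algorithm has the batched one-pass form of [1]. Its update calls the following oracle.

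**Definition 4 (`PrivCL` oracle).** An $(m,\zeta,\delta,Q)$-oracle takes $m$ labeled examples and returns $g:\mathcal S\to\mathcal A$ with the accuracy of Definition 3. For every procedure that adaptively reads at most $Q$ values of $g$, the values read must be $(1,\delta)$-DP. The case $Q=\infty$ means that $g$ itself is DP.

We add a dummy step $0$ with state $s_0=o$ and reward $r_0=1$, which is not counted in $J$. Actions at $o$ have no effect, and $\pi(o)$ is a fixed action.

**Records.** Given a list $G=(g_0,\dots,g_{t-1})$, draw a *design* $(j,\ell,a,j')$ uniformly, with $0\le j,j'<t$, $0\le\ell\le H$ and $a\in\mathcal A$. Play $g_j$ before step $\ell$, play $a$ at step $\ell$, and play $g_{j'}$ afterwards. The *record* consists of the design, the trajectory, and all labels $g_i(s_h)$ along the trajectory. Its law is denoted by $P_{M,G}$.

**Tests.** For an integer $B$, let $\Phi$ contain two kinds of functions of a record. For $i<t$, a state $s$ (possibly $o$) and an action $b$, the first kind is
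$$\phi^{i,s,b}=\mathbf 1\{j=i,\ s_\ell=s,\ a=b\}.$$
For the second kind, choose also $\pi\in\Pi$, a set $E\ni o$ of at most $B$ states with $s\in E$, and a step $h$ no earlier than the layer of $s$. The test is
$$\phi^{i,s,\pi(s)}\cdot\mathbf 1\left\{\begin{array}{l}s_{\ell+1},\dots,s_h\notin E,\ \ \pi\text{ agrees with steps }\ell+1,\dots,h,\\ j'\text{ is the least index whose labels agree with these steps}\end{array}\right\}\cdot v,\tag{1}$$
where $v=1-r_h$ or $v=\mathbf 1\{s_{h+1}=s'\}$ for some $s'\in E$. Write $\|P-P'\|=\sup_{\phi\in\Phi}|P\phi-P'\phi|$.

**Algorithm 1.** The inputs are $T,B,\lambda$, an oracle, and an integer $n\ge10m$. Start from any fixed $g_0$. For $t=1,\dots,T$:

1. Collect records from $\lceil10A^2n/\epsilon\rceil$ fresh users, using $G=(g_0,\dots,g_{t-1})$. Keep a uniformly random subset of $n$ records, with empirical law $\hat P$. Let $x_i$ be the state of record $i$ at a uniformly random step in $[H]$.
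2. Score each $\pi\in\Pi$ by
$$U(\pi)=\sup_{M',G'}\left[J_{M'}(\pi)-\lambda\|\hat P-P_{M',G'}\|\right],$$
where $M'$ ranges over all MDPs and $G'$ over all lists of $t$ functions.
3. Among the labelings $y$ of $(x_1,\dots,x_n)$ induced by $\Pi$, draw one with probability proportional to $\exp\big(\frac n\lambda\sup_{\pi\text{ inducing }y}U(\pi)\big)$.
4. Draw $m$ of the pairs $(x_i,y_i)$ with replacement. Let $g_t$ be the output of `PrivCL` on them.

Return $g_t$ for a uniformly random $t\in[T]$.

**Proposition 1 (Privacy guarantee).** Let $0<\epsilon\le1$. If $Q=\infty$, Algorithm 1 is both $(\epsilon,\delta)$-DP and $(\epsilon,\delta)$-JDP, even when all of $g_1,\dots,g_T$ are published. If instead $N$ users are served in total, those after round $T$ by the returned policy, then $Q\ge NH$ suffices for $(\epsilon,\delta)$-JDP.

**Remark 2.** The algorithm never identifies or releases frequently visited states, because the tests range over every possible set of them. This is why no factor $\log|\mathcal S|$ appears, even under pure DP.

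## 5 Sample Complexity of Private Policy Optimization

### 5.1 A Master Guarantee

**Definition 5 (Fans).** Fix a list $\pi_1,\dots,\pi_k$ in $\Pi$ and layers $\ell\le h$. Take a table and a root in $\mathcal S_\ell$. Let $\sigma_i$ be the state–action path of $\pi_i$ in this table, from the root through step $h$. A *fan* is a family $(\sigma_i)_{i\in I}$ of pairwise distinct such paths, and its size is $|I|$. Two fans are *disjoint* if their paths share no state.

The *fan number* $F(\beta)$ is the least $k\ge2$ such that no list of $k$ policies has $k$ pairwise disjoint fans on the same layers, each of size at least $\beta k$.

**Theorem 2 (Master theorem).** For $\alpha,\epsilon\in(0,1]$, let
$$R=\frac{AHC(d+1)}{\alpha}\,F\!\left(\frac{\alpha}{16H^3C}\right).$$
There is an absolute constant $c$ with the following property. Given any oracle with $\zeta\le R^{-c}$, Algorithm 1 can be tuned to use at most $R^cm/\epsilon$ users and to satisfy, in every MDP,
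$$J^*-\frac1T\sum_{t=1}^T\mathbb EJ_M(g_t)\le\alpha .$$

### 5.2 From Non-private to Private Learning

The non-private sample complexity controls every quantity in $R$.

**Lemma 1.** We have $C\le2(N(\Pi,1/4)+1)$ and $d\le2HN(\Pi,1/4)$. For $0<\beta\le1$,
$$F(\beta)\le\left\lceil\frac4\beta\left(N(\Pi^{(2)},\beta/2)+1\right)^2\right\rceil.$$

This yields our main result.

**Theorem 3 (Main theorem).** There is an absolute constant $c'$ such that the following holds. For $\alpha,\epsilon\in(0,1]$, define
$$n_0=1+N(\Pi^{(2)},1/4),\qquad n_1=1+N\!\left(\Pi^{(2)},\frac{\alpha}{128H^3n_0}\right),\qquad \Lambda=\left(\frac{n_1HA}{\alpha}\right)^{c'}.$$

**(a)** For $0\le\delta<1$,
$$N^{\rm DP}_{\epsilon,\delta}(\Pi,\alpha)\le\frac{\Lambda\, m_\delta(\Pi,1/\Lambda)}{\epsilon}.$$
The algorithm attaining this bound is also JDP.

**(b)** For $0<\delta\le1/e$,
$$N^{\rm JDP}_{\epsilon,\delta}(\Pi,\alpha)\le\frac{\Lambda\ln(1/\delta)}{\epsilon^2}.$$

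**(c)** Conversely, both private complexities are at least $N(\Pi,\alpha)$, and
$$m_\delta(\Pi,H\alpha)\le1+H\,N^{\rm DP}_{1,\delta}(\Pi^{(2)},\alpha).$$

Consider a family of classes indexed by a size parameter $\nu\ge\max\{H,A\}$. Call it *polynomially learnable* if $N(\Pi^{(w)},\alpha)\le\mathrm{poly}(\nu,w,1/\alpha)$ for all $w$ and $\alpha$. Define the private versions in the same way, allowing polynomial dependence on $1/\epsilon$ and, for approximate privacy, on $\log(1/\delta)$.

**Corollary 1 (Characterization).** A family is polynomially learnable

1. under approximate JDP if and only if it is polynomially learnable without privacy;
2. under approximate DP if and only if it is polynomially learnable without privacy and $m_\delta(\Pi,\zeta)\le\mathrm{poly}(\nu,1/\zeta,\log(1/\delta))$;
3. under pure DP if and only if it is polynomially learnable without privacy and $m_0(\Pi,\zeta)\le\mathrm{poly}(\nu,1/\zeta)$.

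To see this, apply Theorem 3 to $\Pi^{(w)}$. Doubling its states gives $\Pi^{(2w)}$, and irrelevant labels do not change $m_\delta$.

**Remark 3.** He and Zhou [1] leave open how much can be gained beyond one-pass algorithms. In our setting, every family that is polynomially learnable under Definition 1 is polynomially learnable in one pass. Reusing trajectories or exploring non-privately does not enlarge the set of such families.

### 5.3 Applications

We first insert known private classifiers into Theorem 3(a). For finite classes, $m_0(\Pi,\zeta)=O(\log(2|\Pi|)/\zeta^2)$ [7]. For binary classes, $m_0$ is polynomial in $1/\zeta$ and the representation dimension [21], while $m_\delta$ is polynomial in $1/\zeta$, $\log(1/\delta)$ and the Littlestone dimension [20].

**Corollary 2 (Private Occam's razor and infinite classes).** Every finite class satisfies
$$N^{\rm DP}_{\epsilon,0}(\Pi,\alpha)=O\big(\Lambda^3\log(2|\Pi|)/\epsilon\big).$$
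If $A=2$, then every class satisfies
$$N^{\rm DP}_{\epsilon,0}\le\frac{\mathrm{poly}(\Lambda,\mathrm{RepDim}(\Pi))}{\epsilon},\qquad N^{\rm DP}_{\epsilon,\delta}\le\frac{\mathrm{poly}(\Lambda,\mathrm{Ldim}(\Pi),\log(1/\delta))}{\epsilon}.$$

Infinite Littlestone dimension rules out private classification [22]. It therefore prevents publishing a policy, but by Theorem 3(b) it does not prevent serving users privately.

Theorem 2 also gives bounds that do not involve the extra bit. A class is a *$(K,D)$-sunflower* [8] if there are $K$ core policies, and a set of at most $D$ states for each $\pi\in\Pi$, such that every path agreeing with $\pi$ either meets that set or agrees with a core policy.

**Corollary 3 (Explicit conditions).** A $(K,D)$-sunflower satisfies $F(\beta)\le(K+D)/\beta+2$. For $\beta<1/4$ and $L=\lceil\log_2(HC/\beta)\rceil$, every class satisfies
$$F(\beta)\le2^{O(L(1+\log C/\log L))}.$$
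Hence finite sunflowers are learnable under pure DP with $\mathrm{poly}(K,D,C,H,A,\log|\Pi|,1/\alpha)/\epsilon$ users. Binary classes with $C\le H$ and $|\Pi|\le2^H$ need only $H^{O(\log H/\log\log H)}/\epsilon$ users at constant accuracy.

The last exponent has the same order as the non-private minimax exponent of [9, Theorem 1.1].

## 6 Conclusion

At the level of polynomial sample complexity, private PO splits into two separate problems: non-private RL and private classification. Under approximate privacy, the second disappears if no policy is published. A single one-pass algorithm achieves all of these guarantees. Appendix E lists what remains open.

## References

[1] Y. He, X. Zhou. On the sample complexity of differentially private policy optimization. NeurIPS 2025.

[2] Y. He, X. Zhou. Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049.

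[3] I. Attias, O. Levy, A. Ryabchenko, Y. Mansour, U. Stemmer. Vanilla policy optimization is both optimal and differentially private for stochastic contextual bandits. arXiv:2609.33888.

[4] G. Vietri, B. Balle, A. Krishnamurthy, Z. S. Wu. Private reinforcement learning with PAC and regret guarantees. ICML 2020.

[5] D. Qiao, Y.-X. Wang. Near-optimal differentially private reinforcement learning. AISTATS 2023.

[6] F. Chen, A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928.

[7] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[8] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS 2023.

[9] G. Li, Y. Liang, H. Shan, X. Wang, Z. Chen, J. Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588.

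[10] C. Dann, Y. Mansour, M. Mohri, A. Sekhari, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS 2021.

[11] Z. Liu et al. Maximize to explore: one objective function fusing estimation, planning, and exploration. NeurIPS 2023.

[12] A. Beimel, K. Nissim, U. Stemmer. Learning privately with labeled and unlabeled examples. SODA 2015.

[13] N. Alon, A. Beimel, S. Moran, U. Stemmer. Closure properties for private classification and online prediction. COLT 2020.

[14] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.

[15] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.

[16] C. Dwork, V. Feldman. Privacy-preserving prediction. COLT 2018.

[17] R. Bassily, O. Thakkar, A. Thakurta. Model-agnostic private learning. NeurIPS 2018.

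[18] M. Naor, K. Nissim, U. Stemmer, C. Yan. Private everlasting prediction. NeurIPS 2023.

[19] A. Sanyal. Private online learning and prediction for Littlestone classes. arXiv:2610.06822.

[20] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC 2021.

[21] A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of pure private learners. JMLR, 2019.

[22] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.

[23] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[24] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning.* 2014.

[25] J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. NeurIPS 2024.

[26] Y. He. Differentially private policy optimization in linear MDPs with adversarial rewards. arXiv:2611.33469.

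## A Additional Related Work

**Agnostic RL.** Joining trajectory segments at frequently visited states goes back to POPLER [8]. The closest analysis to ours is that of Segment Cover [9]. It grows a list of policies, assigns each segment to the first matching entry, and counts new segments under a common table. Lemmas 2 and 3 below adapt this scheme to list entries that lie outside $\Pi$ and only approximately imitate it. In [9] the list length is bounded through spanning capacity, which gives a quasipolynomial. We bound it through the sample complexity of the class itself. The hidden-bit lock in Lemma 1 adapts those of [8, 10] to arbitrary fans. Switching policies within an episode also appears in [25].

**Private learning.** Penalized optimism appears in [11] and is combined with the exponential mechanism in [2]. Relabeling a sample before calling a private learner is due to [12, 13], and the resampling argument follows [14]. The voting oracle comes from [16, 17]. Everlasting prediction [18] exploits the fact that its sample size is sublinear in the number of queries. For Littlestone classes, Sanyal [19] separates jointly private online prediction from private online learning.

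## B Proof of Theorem 1

Let $L=2^q$. An instance is a tuple $(b_1,\dots,b_L)$ of strings in $\{0,1\}^{2q}$. The first $2q$ actions write a string $y$, which the state records. Step $2q+1$ pays $1$ if $y$ is one of the $b_i$, and all other rewards are zero. The last state is $b_I$ for a uniform index $I\in[L]$. The class $\Pi$ consists of the policies that write a fixed string. Writing the last state of the first episode is optimal.

For the lower bound, draw the $b_i$ independently and uniformly. We may give each user $i$ a single index $I_i$, since this does not change the law of the trajectories. Let $\hat y$ be the string written by the output policy, and let $p=\Pr(\hat y=b_1)$. Accuracy and symmetry give $Lp\ge1/2$.

Suppose there are $N$ users and none has index $1$. Compare the run with one that rewards only $b_2,\dots,b_L$. The second run is independent of $b_1$, and the two coincide until $b_1$ is written. This case therefore contributes at most $(N+1)/L^2$ to $p$.

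Redrawing $I_i$ changes one user, so privacy gives $\Pr(\hat y=b_1\mid I_i=1)\le ep+\delta$. Hence
$$p\le\frac{N+1}{L^2}+\frac NL(ep+\delta).$$
If $N\le\min\{L,1/\delta\}/20$, then $Lp\le(1/4+1/10)/(1-e/20)<1/2$, a contradiction. ∎

## C Proof of Proposition 1

Fix a procedure that reads at most $Q$ values of $g_t$, and an event $O$ about what it reads. We first analyze steps 2–4 on two sets of $n$ records that differ in record $i$. Primes refer to the second set.

**The labeling.** Tests take values in $[0,1]$, so $|U-U'|\le\lambda/n$. Let $y_{-i}$ denote the labels other than $y_i$. Its range is the same for both sets. Each value of $y_{-i}$ has between $1$ and $A$ extensions, so its total weight lies between $1$ and $A$ times
$$\exp\Big(\tfrac n\lambda\sup_{\pi\text{ inducing }y_{-i}}U(\pi)\Big).$$
These weights and their sum each change by a factor of at most $eA$. Thus $\Pr(y_{-i})\le e^2A^2\Pr'(y_{-i})$.

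**The oracle.** Condition on $y_{-i}$. Let $p_0$ be the probability of $O$ when the $m$ indices are drawn from $[n]\setminus\{i\}$. It is the same for both sets. Let $\mu\sim\mathrm{Bin}(m,1/n)$ count the draws of $i$.

Given $\mu$, replace those draws by uniform other indices. Group privacy bounds the probability of $O$ by $e^\mu p_0+\mu e^\mu\delta$. Since $m\le n/10$,
$$\mathbb Ee^\mu\le1.2,\qquad \mathbb E\mu e^\mu\le1,\qquad \Pr(\mu=0)\ge0.9 .$$
Therefore $\Pr(O\mid y_{-i})\le1.2p_0+\delta$ and $\Pr'(O\mid y_{-i})\ge0.9p_0$. Averaging over $y_{-i}$ gives
$$\Pr(O)\le10A^2\Pr{}'(O)+\delta .$$

**Subsampling.** Running an $(\epsilon_0,\delta)$-DP map on a uniformly random fraction $p$ of the records is $(\ln(1+p(e^{\epsilon_0}-1)),p\delta)$-DP [15]. Here $p\le\epsilon/(10A^2)$, so the values read are $(\epsilon,\delta)$-DP in the whole batch.

**The full interaction.** Change one user in batch $t$. Fix the other users and all randomness except the subsampling and steps 3–4 of round $t$. The actions of the other users in batches $1,\dots,t$ do not change. All later actions and updates depend on the changed user only through values of $g_t$.

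If $Q=\infty$, this is post-processing of $g_t$. Otherwise, note that steps 2–4 access earlier policies only through the labels in the records. Each later user thus causes at most $H$ reads of $g_t$, for at most $NH$ in total. Users served after round $T$ affect nobody else. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 2

Choose
$$\eta=\frac{\alpha}{8H},\quad \beta=\frac{\eta}{2H^2C},\quad k=F(\beta),\quad \theta=\frac{\eta}{4k^3H^3},\quad B=1+\Big\lceil\frac{HC}\theta\Big\rceil,$$
$$\rho=\frac\eta B,\qquad T=\Big\lceil\frac{B+k}\eta\Big\rceil,\qquad \lambda=\frac{24T^2H^3AB}{\rho}.$$
We require $\zeta\le\eta/(2\lambda)$. All these parameters and their reciprocals are $R^{O(1)}$.

Let $p^g(s)$ be the probability that $g$ visits $s$ in the true MDP $M$. Call $s$ *heavy* if $\sup_{\pi\in\Pi}p^\pi(s)\ge\theta$, and *light* otherwise. This supremum is at most the probability that some member of $\Pi$ visits $s$ in a random table. These probabilities sum to at most $HC$, so there are at most $B-1$ heavy states.

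The *anchors* of round $t$ are
$$E_t=\{o\}\cup\{s\text{ heavy}: p^{g_i}(s)\ge\rho\text{ for some }i<t\}.$$
For a step $h$ of a trajectory, let $\ell\le h$ be the last step at an anchor. The *segment* of $h$ consists of steps $\ell+1,\dots,h$, and may be empty. Step $h$ is *covered* if some $g_i$ with $i<t$ agrees with its segment. Let $\xi_t$ be the first uncovered step, or $\infty$ if there is none. The segment of $\xi_t$, called the *exit segment*, is nonempty and contains no anchor.

Finally, let $\mathrm{err}_t(g,\pi)$ be the probability that $g$ and $\pi$ differ at the state of a uniformly random step in $[H]$ of a record from round $t$.

**Lemma 2 (Stitching).** In round $t$, for all $\pi\in\Pi$, all $M',G'$ and all $g$,
$$J_{M'}(\pi)\le J_M(\pi)+H\Pr{}^\pi(\xi_t\le H)+\lambda\|P_{M,G}-P_{M',G'}\|,\tag{2}$$
$$\Pr{}^\pi\big(g(s_h)\ne a_h\text{ for some }1\le h\le\min\{\xi_t,H\}\big)\le\frac{\lambda}{3H}\,\mathrm{err}_t(g,\pi).\tag{3}$$

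*Proof.* Write $P=P_{M,G}$, $P'=P_{M',G'}$ and $\Delta=\|P-P'\|$. Use the anchors $E_t$ in both systems.

Start $\pi$ at an anchor $s$ in layer $\ell$. For $h\ge\ell$ and $v$ as in (1), let $\kappa(s,h,v)$ be the expectation of $v$ times the indicator of the following event: steps $\ell+1,\dots,h$ contain no anchor, and some member of $G$ agrees with them. Define $\kappa'$ likewise from $M'$ and $G'$.

A path has the same probability under any two policies that agree with it. Splitting the event according to the least agreeing index shows that the test $\phi$ in (1) satisfies
$$t\,P\phi=P\phi^{i,s,\pi(s)}\cdot\kappa(s,h,v).$$
The same identity holds with primes. Choose $i=i(s)$ with $p^{g_i}(s)\ge\rho$. Then $P\phi^{i,s,\pi(s)}\ge\rho/(2tHA)$. Subtracting the two identities and using $\kappa'\le1$ gives
$$|\kappa-\kappa'|\le\frac{2tHA}{\rho}(t+1)\Delta\le\frac{4T^2HA}{\rho}\Delta=:\Delta'.$$

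Let $W(s)\in[0,H]$ be the expected sum of $1-r_h$ when $\pi$ starts at the anchor $s$ and stops just before its first uncovered step. By the Markov property,
$$W(s)=\sum_{h\ge\ell}\kappa(s,h,1-r_h)+\sum_{h\ge\ell}\ \sum_{s'\in E_t\cap\mathcal S_{h+1}}\kappa\big(s,h,\mathbf 1\{s_{h+1}=s'\}\big)W(s').$$
The coefficients of the $W(s')$ sum to at most one. The same recursion holds for $W'$. Hence $|W(s)-W'(s)|$ exceeds the largest such difference in later layers by at most $(H+1+BH)\Delta'\le3BH\Delta'$. Over the $H+1$ layers,
$$|W(o)-W'(o)|\le6BH^2\Delta'=\lambda\Delta .$$
Inequality (2) follows because
$$J_{M'}(\pi)\le H-W'(o)\quad\text{and}\quad H-W(o)\le J_M(\pi)+H\Pr{}^\pi(\xi_t\le H).$$

For (3), suppose $1\le h\le\xi_t$. Then $s_h$ is reached from an earlier anchor $s$ by playing $\pi(s)$ and then agreeing with some $g_{j'}$ through step $h-1$. Fix $(h,s,j')$ and let $\ell$ be the layer of $s$. The probability under $\pi$ that this happens with $g(s_h)\ne\pi(s_h)$ is at most
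$$\frac{2t^2HA}{\rho}\,P\Big(\text{design}=(i(s),\ell,\pi(s),j'),\ s_\ell=s,\ g(s_h)\neq\pi(s_h)\Big).$$
For fixed $h$, these events are disjoint over $(s,j')$. Summing gives at most $(2t^2H^2A/\rho)\,\mathrm{err}_t(g,\pi)$, which implies (3). ∎

For the analysis only, choose $\pi_t\in\Pi$ that induces the labeling of round $t$ and whose score is within $\eta$ of the supremum for that labeling. Let $\mathcal X_t$ be the event, under $\pi_t$, that $\xi_t\le H$ and $g_t$ agrees with steps $1,\dots,\xi_t$. Call round $t$ *informative* if $\Pr^{\pi_t}(\mathcal X_t)\ge2\eta$.

**Lemma 3 (Counting).** Every run has at most $B+k$ informative rounds.

*Proof.* Suppose first that, with probability at least $\eta$, $\mathcal X_t$ occurs and the exit segment contains a heavy state. Then $g_t$ visits heavy states outside $E_t$ with probability at least $\eta$. It visits one of them with probability at least $\rho$, so the anchor set grows. This happens fewer than $B$ times.

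In every other informative round, with probability at least $\eta$, $\mathcal X_t$ occurs and the exit segment has only light states. Suppose there are $k$ such rounds. Run their policies $\pi_t$ on one random table, and let $I$ be the set of rounds for which this event occurs. Since $\mathbb E|I|\ge\eta k$ and $|I|\le k$,
$$\Pr(|I|\ge\eta k/2)\ge\eta/2 .$$

The exit segments $\sigma_t$, $t\in I$, are distinct. Indeed, for $t<t'$, the function $g_t$ agrees with $\sigma_t$ but not with $\sigma_{t'}$. Their first states take at most $HC$ values, and their last layers take at most $H$ values. When $|I|\ge\eta k/2$, at least $\beta k$ segments share both. These form a fan of light states.

Let $Z$ be any set of at most $k^2H^3$ light states. The probability that one of the $k$ policies visits $Z$ is at most $k^3H^3\theta=\eta/4$. Hence some table yields a fan as above that avoids $Z$.

Each fan has at most $kH$ states, so we can choose $kH^2$ pairwise disjoint fans one after another. At least $k$ of them occupy the same layers. This contradicts $k=F(\beta)$. ∎

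**Lemma 4 (Estimation).** Let $\gamma=\sqrt{(B+d)\ln(nHAT)/n}$ and assume $\gamma\le1$. In round $t$, put $\Delta_t=\|\hat P-P_{M,G}\|$ and $\Gamma_t=\sup_\pi U(\pi)-U(\pi_t)$. Conditionally on earlier rounds,
$$\mathbb E\Delta_t=O(\gamma),\qquad \mathbb E\Gamma_t\le\eta+O(\lambda\gamma),\qquad \mathbb E\,\mathrm{err}_t(g_t,\pi_t)\le2\zeta+O(\gamma).$$

*Proof.* The $n$ records are i.i.d. On them, a test depends on $\pi$, $E$, $s$ and $s'$ only through the at most $nH+1$ observed states. By (F1), the logarithm of the number of restrictions of $\Phi$ is $O((B+d)\ln(nHAT))$. Fact (F2) gives the first bound.

Drawing one of $V$ items with probability proportional to $\exp(n\cdot\text{score}/\lambda)$ loses at most $(\lambda/n)\ln V$ in expected score. With (F1), this gives the second bound.

Given the records and the labeling, the oracle receives i.i.d. examples from the empirical distribution of the $x_i$, labeled by $\pi_t$. The expected fraction of the $x_i$ on which $g_t$ and $\pi_t$ differ is therefore at most $\zeta$.

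Now condition instead on the $m$ drawn indices, the states at those indices, and the oracle's coins. Then $g_t$ is one of at most $(mA^2)^d$ fixed functions, one for each possible labeling of its input. The undrawn states are still i.i.d., and there are at least $0.9n$ of them. As $g$ ranges over these functions and $\pi$ over $\Pi$, the indicators $\mathbf 1\{g\ne\pi\}$ have at most $(nA^2)^{2d}$ restrictions to the undrawn states. Applying (F2) and averaging gives $\mathbb E\,\mathrm{err}_t(g_t,\pi_t)\le\zeta/0.9+O(\gamma)$. ∎

**Completing the proof.** Let $X_t=\Pr^{\pi_t}(\xi_t\le H)$, and let $Y_t$ be the left side of (3) for $(g_t,\pi_t)$.

Choosing $(M',G')=(M,G)$ in the score gives $\sup_\pi U(\pi)\ge J^*-\lambda\Delta_t$. By (2) and the triangle inequality,
$$U(\pi_t)\le J_M(\pi_t)+HX_t+\lambda\Delta_t .$$
Running $\pi_t$ and $g_t$ on the same table gives $J_M(\pi_t)-J_M(g_t)\le H(X_t+Y_t)$.

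If round $t$ is not informative, then $X_t\le2\eta+Y_t$. Combining these bounds with (3),
$$J^*-J_M(g_t)\le4H\eta+\lambda\,\mathrm{err}_t(g_t,\pi_t)+2\lambda\Delta_t+\Gamma_t .$$
The right side is nonnegative in every round. By Lemma 3, informative rounds add at most $H(B+k)/T\le H\eta$ to the average. Lemma 4 now gives
$$J^*-\frac1T\sum_t\mathbb EJ_M(g_t)\le5H\eta+\eta+2\lambda\zeta+O(\lambda\gamma).$$

Take $n=\max\{10m,\lceil R^{c_0}\rceil\}$, where the absolute constant $c_0$ is large enough that the last term is at most $\eta$. The total is then at most $8H\eta=\alpha$. The number of users is $T\lceil10A^2n/\epsilon\rceil\le R^{O(1)}m/\epsilon$. ∎

### D.2 Proof of Lemma 1

We evaluate a learner that uses $n$ episodes by running its output in episode $n+1$.

**Spanning capacity.** Let $n=N(\Pi,1/4)$. Take a table in which $\Pi$ visits $C$ pairs of one layer, and pay $1$ only at a uniformly random one of them. Comparing with the run that pays nothing shows that the learner finds this pair with probability at most $(n+1)/C$. Since $J^*=1$, this must be at least $3/4$.

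**Natarajan dimension.** Suppose $d'$ states of one layer are shattered. Let every episode pass through a uniformly random one of them. Pay $1$ for the action prescribed by a labeling drawn once, uniformly, from the $2^{d'}$ shattering labelings. At an unseen state the learner errs with probability at least $1/2$. Thus $\frac12(1-n/d')\le\frac14$, so $d'\le2n$. Summing over layers gives $d\le2Hn$.

**Fans.** Now let $n=N(\Pi^{(2)},\beta/2)$ and $k=\lceil4(n+1)^2/\beta\rceil$. Suppose that $\pi_1,\dots,\pi_k$ have $k$ disjoint fans of size at least $\beta k$ on layers $\ell,\dots,h$. Discard one fan. Extend the states of one of its paths to a *default chain* with one state in every layer. This chain avoids the other $k-1$ fans.

Draw an index $i\in[k]$ and independent bits $\omega(s)$, all uniformly. For a fan state $s$, call the copy $(s,b)$ *live* if $b=\omega(s)$. Define an MDP on $\mathcal S\times\{0,1\}$ as follows.

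- Before layer $\ell$, the episode follows the default chain with bit $0$. At layer $\ell$ it enters the live copy of the root of a uniformly random remaining fan.
- In a fan $(\sigma_j)_{j\in I}$, action $a$ at $(s,b)$ is *correct* if $(s,b)$ is live, $i\in I$, and $(s,a)$ lies on $\sigma_i$.
- Before layer $h$, if $(s,a)$ lies on some path of the fan, the episode moves to its successor in that fan's table. The new copy is live exactly when the action was correct. If $(s,a)$ lies on no path, the episode joins the default chain and stays there.
- At layer $h$, a correct action pays $1$, and the episode then joins the default chain. All other rewards are zero.

Disjointness makes these rules Markov. An episode is paid exactly when it traces the path $\sigma_i$ of its fan. Each fan contains $i$ with probability at least $\beta$, so $\mathbb EJ^*\ge\mathbb EJ(\pi_i)\ge\beta$.

Consider a null interaction with the same moves on $\mathcal S$, no rewards, and a fresh uniform bit at every visit to a fan state. It is independent of $i$. In the real MDP, the first episode in a fan also shows independent uniform bits, because each bit is masked by a previously unused $\omega(s)$. We can therefore couple the two interactions until a fan is repeated or a reward is paid.

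A fan is repeated with probability at most $\binom{n+1}2/(k-1)$. Each null episode traces $\sigma_j$ for at most one $j$, so some null episode traces $\sigma_i$ with probability at most $(n+1)/k$. The expected value of the output is thus at most
$$\frac{n(n+1)}{k}+\frac{n+1}{k}\le\frac\beta4 .$$
The expected suboptimality is at least $3\beta/4>\beta/2$, contradicting the choice of $n$. ∎

### D.3 Proof of Theorem 3

Assume $n_1<\infty$, since otherwise (a) and (b) are vacuous. Apply Theorem 2 at accuracy $\alpha/2$. Lemma 1 gives $C\le2n_0$ and $d\le2Hn_0$. For $\beta=\alpha/(32H^3C)$ we have $\beta/2\ge\alpha/(128H^3n_0)$, so $F(\beta)\le\lceil4n_1^2/\beta\rceil$. Since $n_0\le n_1$,
$$R\le(n_1HA/\alpha)^{O(1)}.$$

**(a)** A private classifier is an oracle with $Q=\infty$. Apply Theorem 2 and Proposition 1.

**(b)** We build an oracle for $Q$ reads. Split its input into $b$ blocks and fit a consistent member of $\Pi$ to each block, using a fixed member if none is consistent. By (F1) and (F2), blocks of size $\mathrm{poly}(d,A,1/\zeta)$ give each of these voters expected error at most $\zeta/6$.

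Put $\epsilon_0=(8Q\ln(1/\delta))^{-1/2}$. Independently for each state $s$, draw $g(s)=a$ with probability proportional to $\exp(\epsilon_0\,\mathrm{votes}(s,a)/2)$. Each newly read value is $\epsilon_0$-DP. By advanced composition [23], $Q$ adaptive reads are $(\epsilon',\delta)$-DP with
$$\epsilon'=\epsilon_0\sqrt{2Q\ln(1/\delta)}+Q\epsilon_0(e^{\epsilon_0}-1)\le1 .$$

By Markov's inequality, more than a third of the voters err at a random state with probability at most $\zeta/2$. Otherwise $g$ errs there with probability at most $Ae^{-\epsilon_0b/6}$. Taking $b=\lceil6\ln(2A/\zeta)/\epsilon_0\rceil$ gives expected error at most $\zeta$, with
$$m\le\mathrm{poly}(d,A,1/\zeta)\sqrt{Q\ln(1/\delta)}.$$

To serve $N$ users, set $Q=NH$. Algorithm 1 then uses at most $R^{O(1)}\sqrt{N\ln(1/\delta)}/\epsilon$ of them. This is at most $\alpha N/(2H)$ once $N\ge R^{O(1)}\ln(1/\delta)/\epsilon^2$. These users contribute at most $\alpha/2$ to the average suboptimality. The remaining users receive the returned policy and contribute at most $\alpha/2$. Proposition 1 gives JDP.

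**(c)** A DP algorithm is in particular a learner. A JDP algorithm becomes one by returning the policy it used for a uniformly random user.

For the last inequality, fix a layer $h$ and a chain $z_1,\dots,z_H$ of states. Turn an example $(s,y)$ into a user who visits $(z_{h'},0)$ in each layer $h'\ne h$. If $s\in\mathcal S_h$, the user visits $(s,0)$ and is paid $1$ for action $y$. Otherwise the user visits $(z_h,1)$. There are no other rewards.

For i.i.d. examples labeled by $\pi\in\Pi$, these trajectories come from one MDP in which $\pi$ is optimal. Run the private PO algorithm, and classify each $s\in\mathcal S_h$ by simulating its output up to $(s,0)$. The expected error mass on $\mathcal S_h$ equals the expected suboptimality, which is at most $\alpha$. Using disjoint examples for the $H$ layers preserves $(1,\delta)$-DP and gives total error at most $H\alpha$. ∎

### D.4 Proof of Corollary 3

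Suppose $k$ policies have $k$ disjoint fans of size at least $\beta k$ on the same layers.

**Sunflowers.** The exceptional set of each policy meets at most $D$ fans. So some fan meets the exceptional sets of at most $D$ policies. Each of its other paths agrees with a core policy, and a core policy agrees with at most one path of a fan. Thus $\beta k\le K+D$.

**General classes.** We use the following case of [9, Lemma 4.2], for a finite class on finite layers. Fix an MDP and cut its trajectories at *boundaries*, which include the start, the end, and all states in layers of width at most $C$. Suppose each policy in an ordered list satisfies two conditions:

- It visits each non-boundary state with probability at most $2^{-8L}$.
- With probability at least $\beta/2$, it produces a piece that starts at a boundary visited with probability one and agrees with no earlier policy.

Then the list has length at most $2^{O(L(1+\log C/\log L))}$.

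We may assume $k>2^{8L}+1$. Take the null dynamics of Section D.2 without bits, restricted to our $k$ policies and the finitely many states used. This restriction cannot increase $C$. Let the default chain supply the boundaries. The fan layers have width at least $k>C$, and each fan state is visited with probability at most $1/(k-1)$.

For each path of a fan, the first policy that agrees with it produces a piece of the required kind in that fan. Distinct paths give distinct policies. Hence the probabilities of producing such a piece sum to at least $\beta k$, and at least $\beta k/2$ policies have probability at least $\beta/2$. Deleting the other policies preserves this property. The cited lemma bounds $\beta k/2$, which proves the bound on $F(\beta)$.

The sample bounds follow from Theorem 2 and Proposition 1, using the finite-class classifier and $d\le\log_2|\Pi|$. ∎

## E Limitations

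Theorem 3 assumes learnability with one irrelevant bit. We do not know whether that bit can be removed at polynomial cost. Without it, Lemma 1 and Corollary 3 give a quasipolynomial cost.

The comparators are deterministic policies and, by averaging, their mixtures. General stochastic classes are not covered, and the returned policy may lie outside $\Pi$.

Finally, the polynomials have large degree and the algorithm is not computationally efficient. Our results identify which classes are privately learnable, but they do not show that the cost of privacy is a lower-order term.
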